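# Sharp Regret Bounds for Exploration-Free Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Keywords:** greedy algorithms, linear Bellman completeness, covariate diversity, regret lower bounds.

## Summary

Civitavecchia & Papini (2025) proved that greedy Least-Squares Value Iteration (LSVI) has sublinear regret in linear Bellman complete MDPs with diverse features. We determine its worst-case rate. Its dependence on the dimension turns out to be caused by a bias from reusing data. A greedy variant that periodically discards its data avoids this bias and has a strictly better rate, which we also determine.

## Contribution(s)

1. An improved regret bound for LSVI under a weaker diversity condition, and a lower bound for LSVI that matches it up to at most one logarithmic factor.
   **Context:** The improvement over Civitavecchia & Papini (2025) is a factor between $H$ and $H^{3/2}$, where $H$ is the horizon.
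2. A greedy algorithm whose leading regret term has the logarithm of the number of actions in place of the dimension, with a matching lower bound for that algorithm.
   **Context:** Our first lower bound shows that LSVI cannot achieve this, even with two actions.
3. Minimax optimality of LSVI, up to a constant, for well-conditioned features.
   **Context:** In linear MDPs, He et al. (2023) reach this rate up to logarithms without diversity, using optimism and variance-weighted regression. LSVI uses neither.

## Abstract

Consider $K$ episodes of a linear Bellman complete MDP with horizon $H$, dimension $d$, $A$ actions and feature diversity $\lambda_0$. Let
$$\Gamma(u)=\min\left\{H^2\sqrt{u/\lambda_0},\ H^{3/2}/\lambda_0\right\}.$$
For large $K$ and under mild conditions on the parameters, we show that the worst-case expected regret of greedy LSVI is of order $\Gamma(d)\sqrt K$, up to a logarithmic factor that does not depend on $K$. The previous bound was $\tilde{\mathcal O}(H^3\sqrt{dK/\lambda_0})$. If LSVI is restarted on a doubling schedule, it remains exploration-free and its worst-case regret drops to $\Theta(\Gamma(\min\{d,\log A\})\sqrt K)$. When $\lambda_0$ is of order $1/d$, both algorithms attain the minimax rate $dH^{3/2}\sqrt K$.

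## 1 INTRODUCTION

An agent that always takes its apparently best action is simple to implement and never experiments on its users. Such an agent can fail to learn, but it succeeds if the environment supplies varied enough data. Bastani et al. (2021) and Kannan et al. (2018) made this precise for linear contextual bandits. Civitavecchia & Papini (2025) extended the idea to Markov Decision Processes (MDPs) with linear Bellman completeness. Their Theorem 3.4 bounds the regret of greedy LSVI, with probability $1-\delta$, by
$$\mathcal O\left(H^3\sqrt{dK/\lambda_0}\,\log(K/\delta)\right).\tag{1}$$
To our knowledge, this is the best published guarantee for a greedy algorithm in this setting.

We ask how much of (1) is a real cost of LSVI, and whether another greedy algorithm can do better. The table gives our answers as coefficients of $\sqrt K$ in the expected regret, up to absolute constants. Here $L=\log(1+2/(d\lambda_0))$.

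| Algorithm | Upper bound | Lower bound |
|---|---|---|
| LSVI, previous analysis | $H^3\sqrt{d/\lambda_0}\,\log K$ | |
| LSVI (Theorems 3.2, 3.5) | $\Gamma(dL)$ | $\Gamma(d)$, already for $A=2$ |
| Restarted LSVI (Theorems 3.4, 3.6) | $\Gamma(\min\{d,\log A\})$ | $\Gamma(\min\{d,\log A\})$ |
| Any algorithm (Theorem 3.7) | | $dH^{3/2}$, for $A=2^{d-2}$ |

The regret of LSVI therefore has two regimes. It grows as $H^2$ when $\lambda_0$ is below $1/(dH)$, and as $H^{3/2}$ above that threshold. The reason is that a trajectory has total variance $\mathcal O(H^2)$. The informative samples can have variance $H^2$ at every step only if they are rare.

The factor $\sqrt d$ in the first regime has a different cause. LSVI collects more data in the directions that it overestimates, so positive errors are corrected faster than negative ones. The resulting biases add up over $d$ directions and can hide the optimal action. Restarting removes this feedback.

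Section 2 fixes the setting and Section 3 states the results. Section 4 presents four lemmas and derives the upper bounds from them. Section 5 discusses earlier work. The lemmas and the lower bounds are proved in the appendices.

## 2 PRELIMINARIES

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min\{a,b\}$. The Euclidean norm is $\|z\|$, and $\|z\|_S^2=z^\top Sz$. For a random variable, $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Markov Decision Processes

The MDP has a measurable state space, a set of $A\ge2$ actions, horizon $H$, transition kernels $P_h$, deterministic rewards $r_h(s,a)\in[-1,1]$, and initial distribution $\mu$. We write $P_hf(s,a)=\mathbb E_{s'\sim P_h(\cdot|s,a)}f(s')$. The optimal value functions are $V_h^*$ and $Q_h^*$, with $V^*_{H+1}=0$. The gaps are $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)$.

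Before episode $k$ the agent selects a policy $\pi_k$. Let $J(\pi)$ be the expected return of $\pi$, and let $\pi^*$ be optimal. The regret is
$$R(K)=\sum_{k=1}^K\big(J(\pi^*)-J(\pi_k)\big)=\sum_{k=1}^K\sum_{h=1}^H\mathbb E_{\pi_k}\Delta_h(s_h,a_h),\tag{2}$$
where the second equality is the performance difference lemma.

### 2.2 Linear Bellman Completeness

The agent knows a feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$. Define
$$Q_w=\langle\phi,w\rangle,\qquad V_w=\max_aQ_w(\cdot,a),\qquad\mathcal W=\{w:\|Q_w\|_\infty\le H\}.$$
Let $\mathcal W_1,\dots,\mathcal W_H\subseteq\mathbb R^d$ be known nonempty closed convex sets, and let $\mathcal W_{H+1}=\{0\}$.

**Assumption 2.1 (Completeness).** *For each $h\in[H]$ and $w\in\mathcal W_{h+1}$, there is $\mathcal T_hw\in\mathcal W_h$ such that $Q_{\mathcal T_hw}=r_h+P_hV_w$.*

Civitavecchia & Papini (2025) take $\mathcal W_h=\mathcal W$. Their version implies the version with $\mathcal W_h=\mathbb R^d$. Indeed, $w=0$ shows that $r_h$ is linear, and $V_{tw}=tV_w$ for $t>0$.

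## 3 GREEDY LEARNING

### 3.1 Algorithms

Given $n\ge0$ episodes, write $\phi_h^t=\phi(s_h^t,a_h^t)$ and
$$G_h=\sum_{t=1}^n\phi_h^t(\phi_h^t)^\top,\qquad\Sigma_h=G_h+\lambda I,$$
where $\lambda\in(0,1]$ is fixed. The *fit* to these episodes starts from $\hat w_{H+1}=0$ and computes, for $h=H,\dots,1$,
$$\tilde w_h=\Sigma_h^{-1}\sum_{t=1}^n\phi_h^t\left[r_h(s_h^t,a_h^t)+V_{\hat w_{h+1}}(s_{h+1}^t)\right],\qquad\hat w_h=\operatorname*{argmin}_{w\in\mathcal W_h}\|w-\tilde w_h\|_{\Sigma_h}.$$
The *greedy policy* of $(w_1,\dots,w_H)$ maximizes $Q_{w_h}(s,\cdot)$ at step $h$, with a fixed rule for ties.

**Algorithm 1 (LSVI).** In each episode, play the greedy policy of the fit to all earlier episodes.

**Algorithm 2 (Restarted LSVI).** Take $\mathcal W_h=\mathbb R^d$ for $h\le H$. Epoch $j\ge0$ consists of episodes $2^j,\dots,2^{j+1}-1$. Throughout each epoch, play the greedy policy of the fit to the previous epoch alone.

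With $\mathcal W_h=\mathcal W$, Algorithm 1 is the algorithm of Civitavecchia & Papini (2025). They use $\lambda=1$ and allow $\|\phi\|\le\phi_{\max}$. For $\phi_{\max}\ge1$, rescaling the features reduces this to our setting and divides $\lambda$ and $\lambda_0$ by $\phi_{\max}^2$.

Neither algorithm uses bonuses or randomization, and neither needs to know $K$ or $\lambda_0$.

### 3.2 Assumptions

**Assumption 3.1 (Diversity of greedy policies).** *There is $\lambda_0>0$ such that the greedy policy $\pi$ of every $(w_1,\dots,w_H)\in\prod_h\mathcal W_h$ satisfies*
$$\mathbb E_\pi\left[\phi(s_h,a_h)\phi(s_h,a_h)^\top\right]\succeq\lambda_0I\qquad\text{for all }h\in[H].$$

Civitavecchia & Papini (2025) require instead that, for all policies $\pi$, all $w\in\mathcal W$ and all $h$,
$$\mathbb E_\pi\left[\phi(s_h,a_h)\phi(s_h,a_h)^\top\,\mathbb I\{Q_w(s_h,a_h)=V_w(s_h)\}\right]\succeq\lambda_0I.\tag{3}$$
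Dropping the indicator shows that (3) implies Assumption 3.1.

The converse fails. Let $H=1$, let $s$ be uniform on the unit sphere, and let $\phi(s,\pm1)=\pm s$. Assumption 3.1 holds with $\lambda_0=1/d$. For $w\neq0$, the policy that minimizes $Q_w$ makes the left side of (3) zero.

Assumption 3.1 implies $\lambda_0\le1/d$ and $w_{\max}:=\sup_{w\in\mathcal W}\|w\|\in[H,H/\sqrt{\lambda_0}]$. Our bounds use the quantities
$$\Gamma(u)=H^2\sqrt{\frac u{\lambda_0}}\wedge\frac{H^{3/2}}{\lambda_0},\quad L=\log\Big(1+\frac2{d\lambda_0}\Big),\quad M=\frac{H^3d+Hw_{\max}}{\lambda_0},\quad\ell_n=\log\frac{3Hn}{\lambda_0}.$$

### 3.3 Regret of LSVI with Covariate Diversity

**Theorem 3.2.** *Under Assumptions 2.1 and 3.1, for every $K\ge1$, LSVI satisfies*
$$\mathbb E R(K)\le C\,\Gamma(dL)\sqrt K+CM\ell_K^2.$$
*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R(K)\le C\,\Gamma(dL)\sqrt{K\log(e/\delta)}+CM\ell_K\big(\ell_K+\log(1/\delta)\big).$$

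Up to logarithms, the leading term is smaller than (1) by the factor $\max\{H,H^{3/2}\sqrt{d\lambda_0}\}$. It also contains no $\log K$. When $\lambda_0$ is of order $1/d$, the bound reads $\mathcal O(dH^{3/2}\sqrt K)+\tilde{\mathcal O}(d^2H^3)$.

Civitavecchia & Papini (2025) ask whether LSVI has constant regret when there is a minimum gap. The same analysis shows that it does.

**Corollary 3.3.** *Suppose in addition that every positive gap is at least $\Delta\in(0,2H]$. Then*
$$\sup_K\mathbb ER(K)\le C\,\Gamma(dL)^2/\Delta+CM\ell^4_{\lceil M/\Delta\rceil}.$$

### 3.4 Regret of Restarted LSVI

**Theorem 3.4.** *Under Assumptions 2.1 and 3.1 with $\mathcal W_h=\mathbb R^d$, for every $K\ge1$, Restarted LSVI satisfies*
$$\mathbb ER(K)\le C\,\Gamma(d\wedge\log A)\sqrt K+CM\ell_K^2.$$

The hypotheses follow from those of (1). The leading term is at most $CH^2\sqrt{K\log(A)/\lambda_0}$, which improves on (1) by the factor $H\sqrt{d/\log A}$.

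### 3.5 Lower Bounds

Call a finite MDP *$(d,H,\lambda_0)$-admissible* if it has dimension $d$ and horizon $H$, satisfies Assumption 2.1 with $\mathcal W_h=\mathcal W$, and satisfies the stronger condition (3). Both (1) and our upper bounds apply to such MDPs.

In the next two theorems, $K_0$ may depend on $d,H,\lambda_0,\lambda$ and $A$.

**Theorem 3.5.** *Let $H\ge2$, $\lambda_0\le1/(540d)$ and $d\ge C\log\log(1/\lambda_0)$. For every $K\ge K_0$, there is a $(d,H,\lambda_0)$-admissible MDP with two actions on which LSVI, with $\mathcal W_h=\mathcal W$ or $\mathcal W_h=\mathbb R^d$, has*
$$\mathbb ER(K)\ge c\,\Gamma(d)\sqrt K.$$

**Theorem 3.6.** *Let $H\ge2$, $d\ge4$, $A\ge2$ and $\lambda_0\le1/(540d)$. For every $K\ge K_0$, there is a $(d,H,\lambda_0)$-admissible MDP with $A$ actions on which Restarted LSVI has*
$$\mathbb ER(K)\ge c\,\Gamma(d\wedge\log A)\sqrt K.$$

In these parameter ranges, the leading term of Theorem 3.4 is tight up to a constant. That of Theorem 3.2 is tight up to a constant when $\lambda_0\ge1/(dH)$, and up to $\sqrt L$ otherwise. With two actions and $\lambda_0\le1/(dH)$, restarting reduces the worst-case regret by a factor of order at least $\sqrt d$.

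The last lower bound holds for all algorithms, including those that explore.

**Theorem 3.7.** *Let $H\ge2$, $d\ge3$ and $K\ge Hd^2$. For every algorithm, there is a $(d,H,1/(60d))$-admissible MDP with $2^{d-2}$ actions on which $\mathbb ER(K)\ge c\,dH^{3/2}\sqrt K$.*

Hence, for $\lambda_0=1/(60d)$, unrestricted finite action sets and large $K$, exploration can improve the worst-case regret of LSVI by at most a constant factor.

### 3.6 Misspecification

We use the inherent Bellman error of Zanette et al. (2020).

**Assumption 3.8.** *For each $h\in[H]$ and $w\in\mathcal W_{h+1}$, there is $\mathcal T_hw\in\mathcal W_h$ such that $\|Q_{\mathcal T_hw}-r_h-P_hV_w\|_\infty\le\zeta$.*

**Theorem 3.9.** *Under Assumptions 3.8 and 3.1, both bounds of Theorem 3.2 hold with the additional term $CH\zeta K/\sqrt{\lambda_0}$.*

The corresponding term in Civitavecchia & Papini (2025) is $H^2\zeta K/\sqrt{\lambda_0}$.

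## 4 ANALYSIS

We work under Assumptions 3.8 and 3.1, so that exact completeness is the case $\zeta=0$. The lemmas are proved in Appendices A and B.

Consider the fit to $n\ge1$ episodes, each played with a greedy policy chosen from the past. This covers both algorithms. Define the residuals and their tail sums by
$$g_h=Q_{\hat w_h}-r_h-P_hV_{\hat w_{h+1}},\qquad E_h=\sum_{j=h}^H\|g_j\|_\infty.$$

**Lemma 4.1.** *We have $\|Q_{\hat w_h}-Q_h^*\|_\infty\le E_h$. The greedy policy $\pi$ of the fit satisfies*
$$J(\pi^*)-J(\pi)\le(\mathbb E_\pi-\mathbb E_{\pi^*})\sum_hg_h(s_h,a_h)\le2E_1.$$

The second lemma controls the design matrices. Put $\gamma=\lambda_0n/2$ and $\bar G_h=G_h+\gamma I$.

**Lemma 4.2.** *For each $h$, $\mathbb P(\lambda_{\min}(G_h)<\gamma)\le de^{-\lambda_0n/8}$.*

For a bounded function $f$ of the state, let
$$Z_h(f)=\sum_{t=1}^n\phi_h^t\left[f(s_{h+1}^t)-P_hf(s_h^t,a_h^t)\right].$$
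Write $Z_h=Z_h(V^*_{h+1})$ and $N=\gamma^{-1/2}\sum_h\|Z_h\|_{\bar G_h^{-1}}$. The two branches of $\Gamma$ come from two ways of bounding $N$.

**Lemma 4.3.** *For every $p\ge1$, $\ \|N\|_{L^p}\le C\,\Gamma(dL)\sqrt{p/n}+CMp/n$.*

The last lemma shows that all other sources of statistical error are of lower order.

**Lemma 4.4.** *There is an absolute constant $C_0$ with the following property. Let $x\ge1$ and $\varrho=M(\ell_n+x)/n$. Suppose that $\varrho\le H/C_0$ and $\zeta\le\sqrt{\lambda_0}/C_0$. With probability at least $1-2e^{-x}$, we have $G_h\succeq\gamma I$ for all $h$, and*
$$E_1\le3N+C\varrho+CH\zeta/\sqrt{\lambda_0}.\tag{4}$$
*If $\zeta=0$, then on the same event*
$$\sum_h\big\|\tilde w_h-\mathcal T_h\hat w_{h+1}-G_h^{-1}Z_h\big\|\le C\varrho,\qquad\max_h\|Q_{\tilde w_h}-Q_h^*\|_\infty\le C\sqrt{H\varrho}.\tag{5}$$

**Proof of Theorems 3.2 and 3.9.** Let $\mathcal E_n=E_1\wedge H$ for the fit to $n$ episodes. Returns lie in $[-H,H]$, so by Lemma 4.1 the greedy policy of this fit loses at most $2\mathcal E_n$.

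Take the constant in (4) to be at least $C_0$. If either smallness condition of Lemma 4.4 fails, the right side of (4) is at least $H$. Hence, for every $x\ge1$, that right side bounds $\mathcal E_n$ with probability at least $1-2e^{-x}$. Integrating the tail of $(\mathcal E_n-3N)_+$ and applying Lemma 4.3 gives
$$\|\mathcal E_n\|_{L^p}\le C\,\Gamma(dL)\sqrt{\frac pn}+\frac{CM(\ell_n+p)}n+\frac{CH\zeta}{\sqrt{\lambda_0}}.\tag{6}$$
Since $R(K)\le2H+2\sum_{n=1}^{K-1}\mathcal E_n$, Minkowski's inequality yields
$$\|R(K)\|_{L^p}\le C\,\Gamma(dL)\sqrt{pK}+CM\ell_K(\ell_K+p)+CH\zeta K/\sqrt{\lambda_0}.$$
For the expectation, take $p=1$. For the high-probability bound, take $p=\log(e/\delta)$ and use $\mathbb P(R(K)>e\|R(K)\|_{L^p})\le e^{-p}$. ∎

**Proof of Theorem 3.4.** Consider an epoch of $n$ episodes and condition on its policy. The episodes are then independent. We show that the policy $\pi$ fitted to them satisfies
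$$\mathbb E[J(\pi^*)-J(\pi)]\le C\,\Gamma(d\wedge\log A)/\sqrt n+CM\ell_n/n.\tag{7}$$
This policy is played at most $2n$ times, so summing over the powers of two $n\le K$ proves the theorem.

The branch $H^{3/2}/\lambda_0$ of (7) follows from (6). For the other branch, define
$$\xi_h=\mathbb I\{G_h\succeq\gamma I\}\,G_h^{-1}Z_h,\qquad\Xi=\sup_{\pi',\pi''}(\mathbb E_{\pi'}-\mathbb E_{\pi''})\sum_h\langle\phi(s_h,a_h),\xi_h\rangle\ge0.$$
The expectations in $\Xi$ are over a new episode, with $\xi$ held fixed. Apply Lemma 4.4 with $x=\ell_n$. If $\varrho>H/C_0$, then (7) is trivial. Otherwise Lemma 4.1 and (5) give
$$\mathbb E[J(\pi^*)-J(\pi)]\le\mathbb E\,\Xi+CM\ell_n/n,$$
because the failure event contributes at most $4He^{-\ell_n}\le2/n$.

Let $\mathcal G_h$ be generated by the first $h$ states of all $n$ episodes. Then $G_h$ is $\mathcal G_h$-measurable and $\xi_h$ is $\mathcal G_{h+1}$-measurable. Given $\mathcal G_h$, the $n$ scalar noise terms in $Z_h$ are independent and centered, and each lies in an interval of length $2H$. This is the step that fails for Algorithm 1. A variance computation and Hoeffding's lemma give
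$$\mathbb E\big[\|\xi_h\|^2\mid\mathcal G_h\big]\le\frac{H^2d}\gamma,\qquad\mathbb E\big[e^{\langle z,\xi_h\rangle}\mid\mathcal G_h\big]\le\exp\frac{H^2\|z\|^2}{2\gamma}\quad\text{for all }z\in\mathbb R^d.\tag{8}$$
The first inequality gives $\mathbb E\,\Xi\le2\sum_h\mathbb E\|\xi_h\|\le2H^2\sqrt{d/\gamma}$.

To obtain $\log A$, a union bound over the actions at each step is not enough, because the states visited by $\pi$ also depend on $\xi$. We use a trajectory tree (Kearns et al., 1999). Independently of the data, draw a root from $\mu$, and recursively draw one successor for every node and action. Following any policy through this tree produces a trajectory with the law of that policy.

For each of the $A^H$ action sequences $\mathbf a$, let $Y_{\mathbf a}$ be the sum of $\langle\phi(s_h,a_h),\xi_h\rangle$ along its path. Then
$$\Xi\le\mathbb E_{\rm tree}\big[\max_{\mathbf a}Y_{\mathbf a}-\min_{\mathbf a}Y_{\mathbf a}\big].$$
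Fix the tree and apply the second inequality of (8) for $h=H,\dots,1$. It shows that each $Y_{\mathbf a}$ is sub-Gaussian with variance proxy $H^3/\gamma$. The sub-Gaussian maximal inequality gives
$$\mathbb E\,\Xi\le2\sqrt{2(H^3/\gamma)\log A^H}=4H^2\sqrt{\frac{\log A}{\lambda_0n}}.$$
This proves (7). ∎

## 5 RELATED WORKS

The closest work is Civitavecchia & Papini (2025). We take from it the setting, Algorithm 1, and the plan of combining eigenvalue growth with uniform error bounds.

Among algorithms that explore, ELEANOR (Zanette et al., 2020) handles linear Bellman completeness without diversity, but is computationally inefficient. Efficient methods have since been given for deterministic transitions (Mhammedi et al., 2026) and, with large polynomial sample complexity, for stochastic ones (Fan, 2026). In the smaller class of linear MDPs, He et al. (2023) obtain regret $\tilde{\mathcal O}(dH^{3/2}\sqrt K)$ for large $K$. Theorem 3.7 adapts the lower-bound construction of Zhou et al. (2021) so that it satisfies (3).

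### 5.1 Diversity Conditions

Greedy linear bandits were analyzed under covariate diversity by Bastani et al. (2021), under smoothing by Kannan et al. (2018), and under anti-concentration by Kim & Oh (2024). Papini et al. (2021) use diversity and a gap to prove constant regret for optimistic algorithms in MDPs. Recent exploration-free results rely on other kinds of structure: exogenous dynamics in Liang et al. (2026), and agents with diverse rewards in Woo et al. (2026).

### 5.2 Variance and Adaptivity

Several of our tools are known. Lemma 4.1 is a finite-horizon form of the residual bound of Xie & Jiang (2020). Separating the noise of $V^*$ from that of $\hat V-V^*$ goes back at least to Azar et al. (2017), and Xiong et al. (2023) use it in offline linear MDPs. The total-variance argument follows Azar et al. (2013). Xi & Xie (2026) use a version valid for all policies, and show that its saving can be lost with offline data and general function classes.

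The negative bias of adaptively sampled means was studied by Nie et al. (2018). Lattimore (2023) and Lin et al. (2023) show that adaptive designs can inflate the error in a fixed direction by a factor of order $\sqrt d$. Their designs are constructed for this purpose. In Theorem 3.5, LSVI generates such a design by itself and pays for it in regret. Restoring independence in order to replace $d$ by $\log A$ is an idea from linear bandits (Auer, 2002; Chu et al., 2011).

## 6 CONCLUSION

Under covariate diversity, the worst-case regret of LSVI is governed by $\Gamma(d)$, and that of Restarted LSVI by $\Gamma(d\wedge\log A)$. Both improve polynomially on the earlier bound, and both are minimax optimal for well-conditioned features.

Some gaps remain. The bounds for LSVI can differ by $\sqrt L$ when $\lambda_0<1/(dH)$, and Theorem 3.5 needs $d\ge C\log\log(1/\lambda_0)$. Theorems 3.5 and 3.6 concern large $K$, so they do not determine the best lower-order term. They also concern two specific algorithms, and leave open whether another exploration-free method does better for small $\lambda_0$.

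# Supplementary Materials

## A Proofs of Lemmas 4.1–4.3

We use two published martingale inequalities.

**Proposition A.1 (Abbasi-Yadkori et al., 2011, Theorem 1).** *Let $z_t\in\mathbb R^d$ be predictable, and let $\eta_t$ be adapted and conditionally $b$-sub-Gaussian. Fix $\gamma>0$ and put $S=\gamma I+\sum_{t\le n}z_tz_t^\top$. With probability at least $1-e^{-x}$,*
$$\Big\|\sum_{t\le n}z_t\eta_t\Big\|_{S^{-1}}^2\le b^2\big(\log\det(S/\gamma)+2x\big).$$

We have $\log\det(\bar G_h/\gamma)\le d\log(1+n/(d\gamma))=dL$. So, for each fixed bounded $f$, with probability at least $1-e^{-x}$,
$$\|Z_h(f)\|^2_{\bar G_h^{-1}}\le\|f\|_\infty^2(dL+2x).\tag{9}$$

**Proposition A.2 (Pinelis, 1994, Theorem 3.4, in Bernstein form).** *Let $X_t$ be a martingale in a Euclidean space with $X_0=0$. Suppose that its increments have norm at most $b$, and that their conditional second moments up to time $n$ sum to at most $v$. Then*
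$$\mathbb P\Big(\max_{t\le n}\|X_t\|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2v+2by/3}\Big).$$

**Proof of Lemma 4.1.** The first claim follows by backward induction from
$$Q_{\hat w_h}-Q_h^*=g_h+P_h(V_{\hat w_{h+1}}-V_{h+1}^*).$$
For any policy $\pi'$, telescoping gives
$$\mathbb E_{\pi'}\sum_hg_h(s_h,a_h)=\mathbb E_\mu V_{\hat w_1}-J(\pi')-\mathbb E_{\pi'}\sum_h\big[V_{\hat w_h}(s_h)-Q_{\hat w_h}(s_h,a_h)\big].$$
The last sum is zero for $\pi$ and nonnegative for $\pi^*$. Subtracting the two identities proves the second claim. ∎

**Proof of Lemma 4.2.** Let $X_t=\phi_h^t(\phi_h^t)^\top$. Since $0\preceq X_t\preceq I$, we have $e^{-X_t}\preceq I-(1-1/e)X_t$. By Assumption 3.1, the expectation of $e^{-X_t}$ given the earlier episodes is at most $e^{-(1-1/e)\lambda_0}I$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{S+T}\le\operatorname{tr}(e^Se^T)$ for symmetric $S,T$. Applying it $n$ times gives $\mathbb E\operatorname{tr}e^{-G_h}\le de^{-(1-1/e)\lambda_0n}$. Markov's inequality finishes the proof, because $1-1/e-1/2>1/8$. ∎

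**Proof of Lemma 4.3.** Integrating (9) with $f=V_{h+1}^*$ and summing over $h$ gives
$$\|N\|_{L^p}\le CH^2\sqrt{dLp/(\lambda_0n)}.$$

For the second branch, consider one episode under any policy. Put
$$\eta_h=V^*_{h+1}(s_{h+1})-P_hV^*_{h+1}(s_h,a_h),\qquad U_h=H-V_h^*(s_h)\in[0,2H].$$
Given $(s_h,a_h)$, the mean of $U_{h+1}$ is $H-Q_h^*(s_h,a_h)+r_h(s_h,a_h)\ge(U_h-1)_+$. Its square is therefore at least $U_h^2-4H$. Hence
$$\sum_h\mathbb E\eta_h^2\le\sum_h\big(\mathbb EU_{h+1}^2-\mathbb EU_h^2+4H\big)\le5H^2.$$

The stacked vector $Z=(Z_1,\dots,Z_H)\in\mathbb R^{dH}$ is a martingale indexed by episodes. Each increment has norm at most $2H^{3/2}$ and conditional second moment at most $5H^2$. By Proposition A.2, the $L^p$ norm of $\|Z\|$ is at most $C(H\sqrt{np}+H^{3/2}p)$.

Finally, $N\le\gamma^{-1}\sum_h\|Z_h\|\le\sqrt H\|Z\|/\gamma$. This gives
$$\|N\|_{L^p}\le C\frac{H^{3/2}}{\lambda_0}\sqrt{\frac pn}+C\frac{H^2p}{\lambda_0n},$$
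and $H^2/\lambda_0\le M$. ∎

## B Proof of Lemma 4.4

Define
$$\kappa=\sqrt{10d(\ell_n+x)/\gamma},\qquad b_0=7w_{\max}/\gamma+3\zeta/\sqrt{\lambda_0}.$$
For $C_0$ large enough, the hypotheses imply $H\kappa\le1/4$ and $b_0\le1/4$.

*The event.* By Lemma 4.2, $G_h\succeq\gamma I$ for all $h$, except with probability $dHe^{-\lambda_0n/8}\le e^{-x}$. In that case, for $S\in\{G_h,\Sigma_h\}$ and all $z$,
$$\|S^{-1}z\|\le\gamma^{-1/2}\|z\|_{S^{-1}}\le\sqrt{2/\gamma}\,\|z\|_{\bar G_h^{-1}}.\tag{10}$$

The set $2\mathcal W$ is the ball of radius $2H$ for the norm $w\mapsto\|Q_w\|_\infty$. It has a $(2H/n)$-net $\mathcal N$ of size at most $(3n)^d$. For each $h$, apply (9) to $f=V_{h+1}^*$ and to $f=V_w-V^*_{h+1}$ for all $w\in\mathcal N$. Note that
$$dL+2\log\big(2H(3n)^d\big)+2x\le5d(\ell_n+x).$$
By a union bound, except with probability $e^{-x}$, all these functions satisfy
$$\sqrt{2/\gamma}\,\|Z_h(f)\|_{\bar G_h^{-1}}\le\kappa\|f\|_\infty.\tag{11}$$
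We work on the intersection of the two events. In particular, $\sqrt2N\le H^2\kappa$.

Since $\Sigma_h\succeq G_h$, any numbers $b_t$ satisfy
$$\Big\|\sum_t\phi_h^tb_t\Big\|_{\Sigma_h^{-1}}\le\sqrt n\max_t|b_t|.\tag{12}$$
Round $w\in2\mathcal W$ to the net. Use (10) and (11) at the net point, and (12) for the rounding error. This gives
$$\gamma^{-1/2}\|Z_h(V_w-V_{h+1}^*)\|_{\Sigma_h^{-1}}\le\kappa\|V_w-V^*_{h+1}\|_\infty+\frac{2H\kappa}n+\frac{4H}{\sqrt{n\gamma}}.\tag{13}$$
The last two terms sum to at most $4H/\gamma\le4w_{\max}/\gamma$.

*One step.* Let $u_h=\mathcal T_h\hat w_{h+1}$. By the definition of the fit,
$$\Sigma_h(\tilde w_h-u_h)=Z_h+z_h,\qquad z_h=Z_h(V_{\hat w_{h+1}}-V^*_{h+1})-\lambda u_h+\sum_t\phi_h^tb_t,$$
for some numbers $|b_t|\le\zeta$.

Suppose that $E_{h+1}\le H$. Lemma 4.1 gives $\hat w_{h+1}\in2\mathcal W$ and $\|Q_{u_h}\|_\infty\le2H+\zeta\le3H$. Thus $\|u_h\|\le3w_{\max}$. By (12) and (13),
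$$\gamma^{-1/2}\|z_h\|_{\Sigma_h^{-1}}\le\kappa E_{h+1}+7w_{\max}/\gamma+\zeta\sqrt{2/\lambda_0}.\tag{14}$$
Projection onto $\mathcal W_h$ is nonexpansive in the $\Sigma_h$-norm, and $u_h\in\mathcal W_h$. Therefore
$$\|g_h\|_\infty\le\zeta+\gamma^{-1/2}\|\tilde w_h-u_h\|_{\Sigma_h}\le\sqrt{2/\gamma}\,\|Z_h\|_{\bar G_h^{-1}}+\kappa E_{h+1}+b_0.\tag{15}$$

*Induction.* Let $\bar E=2(\sqrt2N+Hb_0)$. Then $\bar E\le2H(H\kappa+b_0)\le H$. We have $E_{H+1}=0$. If $E_j\le\bar E$ for all $j>h$, then summing (15) gives
$$E_h\le\bar E/2+H\kappa\bar E\le\bar E.$$
Hence $E_1\le\bar E$, which proves (4).

*The case $\zeta=0$.* By (10) and (14),
$$\sum_h\|\Sigma_h^{-1}z_h\|\le H\kappa\bar E+Hb_0\le2H^3\kappa^2+2Hb_0\le C\varrho.$$
Moreover, $\|(\Sigma_h^{-1}-G_h^{-1})Z_h\|=\lambda\|\Sigma_h^{-1}G_h^{-1}Z_h\|\le H\kappa/\gamma$, and these terms also sum to at most $C\varrho$. This proves the first part of (5).

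The right side of (15) also bounds $\|\tilde w_h-u_h\|$. Thus
$$\|Q_{\tilde w_h}-Q_h^*\|_\infty\le\|\tilde w_h-u_h\|+E_{h+1}\le\bar E\le2H^2\kappa+2H\sqrt{b_0}\le C\sqrt{H\varrho}.\qquad∎$$

## C Proofs of Theorems 3.5 and 3.6

### C.1 A family of hard MDPs

The family has four parameters: an integer $1\le m\le d-3$, a number $\epsilon\in[0,1/4]$, a number $\theta$ with $|\theta|\sqrt m\le1$, and a finite set $\mathcal U$. Name the standard basis $e_o,e_b,e_*,e_1,\dots,e_{d-3}$. The set $\mathcal U$ lies in the unit ball of $\operatorname{span}(e_1,\dots,e_m)$. Put
$$p_0=90\lambda_0\le\frac1{6d},\qquad\beta=1-\frac1H,\qquad q=1\wedge\frac1{3Hmp_0}.$$

The features are $\phi=\psi/\sqrt2$. The table defines $\psi$, a distribution $\nu$ and the transitions. Actions are duplicated as needed, and all unlisted transition probability goes to $\bot$.

| State | Mass under $\nu$ | Available $\psi$ | Next state |
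|---|---|---|---|
| $\mathsf x$ | $1/4$ | $e_o+u$, $u\in\mathcal U$ | drawn from $\nu$ w.p. $\beta$ |
| $\mathsf o$ | the remainder | $e_o$ | drawn from $\nu$ w.p. $\beta$ |
| $\mathsf f_i$, $i>m$ | $p_0$ | $e_o+e_i$ | drawn from $\nu$ w.p. $\beta$ |
| $\mathsf b$ | $mp_0$ | $e_b$ | drawn from $\nu$ w.p. $\beta(1-q)$ |
| $\mathsf f_i$, $i\le m$ | $p_0$ | $e_b+e_i$ | drawn from $\nu$ w.p. $\beta(1-q)$; $\oplus$ and $\ominus$ w.p. $\beta q/2$ each |
| $\mathsf g_i$, $i\le m$ | $\epsilon p_0$ | $e_b$ or $e_b+e_i$ | as from $\mathsf b$ or $\mathsf f_i$, respectively |
| $\oplus$, $\ominus$ | $0$ | $e_*$, $-e_*$, respectively | unchanged w.p. $\beta$ |
| $\bot$ | $0$ | $0$ | $\bot$ |

The reward is $\langle\psi,e_*+\theta\sum_{i\le m}e_i\rangle$. The initial distribution is $\mu=\frac12\nu+\frac14\delta_\oplus+\frac14\delta_\ominus$. Note that $\nu(\mathsf o)\ge1/4\ge dp_0$. We call the states other than $\oplus,\ominus,\bot$ *live*. We write $\omega=w/\sqrt2$, so that $Q_w=\langle\psi,\omega\rangle$.

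*Completeness.* Since $V_w(\oplus)+V_w(\ominus)=0$, the backup $r_h+P_hV_w$ equals $\langle\psi,\omega'\rangle$ with
$$\omega'_o=\beta\,\mathbb E_\nu V_w,\quad\omega'_b=\beta(1-q)\,\mathbb E_\nu V_w,\quad\omega'_*=1+\beta\omega_*,\quad\omega'_i=\theta\,\mathbb I\{i\le m\}.\tag{16}$$
For $w\in\mathcal W$, the backup is bounded by $1+\beta H=H$. So Assumption 2.1 holds with $\mathcal W_h=\mathcal W$.

*Diversity.* Under every policy, the state at step $h$ is live with probability
$$\rho_h=\tfrac12\big[\beta\big(1-q(2+\epsilon)mp_0\big)\big]^{h-1}\ge\tfrac12\beta^{2(H-1)}\ge\tfrac1{15}.$$
Given that it is live, it has law $\nu$. It lies in $\{\oplus,\ominus\}$ with probability at least $1/(2e)$.

At $\mathsf o,\mathsf b,\mathsf f_i,\oplus$ and $\ominus$, all actions have the same feature, so the indicator in (3) equals one. Using $y^2+(y+z)^2\ge(y^2+z^2)/3$, we get
$$\nu(\mathsf o)z_o^2+p_0\sum_{i>m}(z_o+z_i)^2+p_0\sum_{i\le m}\big[z_b^2+(z_b+z_i)^2\big]\ge\frac{p_0}3\big(\|z\|^2-z_*^2\big).$$
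Hence (3) holds with constant $\frac12\cdot\frac1{15}\cdot\frac{p_0}3=\lambda_0$, and the MDP is admissible. We also record that
$$H^2\sqrt{qm/p_0}\ge c\,\Gamma(m).\tag{17}$$

*The estimates.* From now on $K\to\infty$, with $\theta=\mathcal O(K^{-1/2})$ and all other parameters fixed. The optimal values at $\oplus$ and $\ominus$ are $\pm v_h$, where $v_h=\sum_{j=0}^{H-h}\beta^j\le3H/4$. At live states, $|Q_h^*|\le H\sqrt m|\theta|$.

Fix a step $h\le H/2$. Then $v_{h+1}\ge H/(2e)$. Define
$$\sigma=v_{h+1}\sqrt{\beta q}\ge H\sqrt q/8,\qquad\alpha=\rho_hp_0\in[p_0/15,\,p_0].$$
Let $f^\circ$ equal $v_{h+1}$ at $\oplus$, $-v_{h+1}$ at $\ominus$, and zero elsewhere.

For $i\le m$, let $D_i(n)$ count the episodes, among the $n$ used in the fit, in which $\psi=e_b+e_i$ was played at step $h$. Let $S_i(n)$ be the sum of $f^\circ(s_{h+1})/\sigma$ over those episodes. Each summand is symmetric, has variance one, and is bounded by $(\beta q)^{-1/2}$.

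**Lemma C.1.** *Fix $\vartheta>0$. Let $G^\psi=2G_h$, let $\xi(n)$ solve $G^\psi\xi=\sum_{i\le m}S_i(n)(e_b+e_i)$, and let $\hat\omega(n)=\hat w_h/\sqrt2$. Uniformly over $n\in[\vartheta K,K]$ and $i\le m$,*
$$\hat\omega_i(n)=\theta+\sigma\xi_i(n)+o_{\mathbb P}(K^{-1/2}).\tag{18}$$

*Proof.* Apply Lemma 4.4 with $x=2\log K$ and take a union bound over $n$. Then $\varrho=\mathcal O(\log K/K)$, and $G_h\succeq\gamma I$. For large $K$, all optimal action values are bounded by $3H/4$. The second part of (5) therefore shows that the projection onto $\mathcal W$ is inactive.

The first part of (5) now gives $\hat w_h=\mathcal T_h\hat w_{h+1}+G_h^{-1}Z_h+\mathcal O(\log K/K)$. By (16), the first term contributes exactly $\theta$ to $\hat\omega_i$.

The martingale $Z_h(V^*_{h+1}-f^\circ)$ has increments of size $\mathcal O(K^{-1/2})$, so its maximal norm over $n\le K$ is $\mathcal O_{\mathbb P}(1)$. We may thus replace $Z_h$ by $Z_h(f^\circ)$ at a cost of $\mathcal O_{\mathbb P}(1/K)$.

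Finally, $\sqrt2Z_h(f^\circ)$ equals $\sigma\sum_iS_i(e_b+e_i)$ plus a multiple of $e_*$. That multiple does not affect coordinate $i$, because $e_*$ is an eigenvector of $G_h$. ∎

### C.2 Proof of Theorem 3.5

Take
$$m=d-3,\qquad u=m^{-1/2}\sum_{i\le m}e_i,\qquad\mathcal U=\{0,u\},\qquad\theta=\frac{\epsilon^2H\sqrt q}{8\sqrt{p_0K}}\le\frac{\epsilon^2\sigma}{\sqrt{\alpha K}},$$
where $\epsilon>0$ is a small absolute constant. There are two actions. At $\mathsf x$, the action $u$ is optimal and the other has gap $\sqrt m\,\theta$. We show that, at the fixed step $h\le H/2$, LSVI stops playing $u$ with probability at least $1/2$.

Let $I_i(n)$ indicate that the policy fitted to $n$ episodes chooses $e_b+e_i$ at state $\mathsf g_i$ and step $h$. Put $T_i(n)=\sum_{t=0}^{n-1}I_i(t)$. Let $D_o,D_b,D_u$ count the plays of $e_o$, $e_b$ and $e_o+u$ at step $h$. Define the martingales
$$X(n)=\sum_iS_i(n),\qquad Y(n)=\sum_{t=1}^n\sum_iT_i(t)\big[S_i(t)-S_i(t-1)\big].$$
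Set $n_1=\lfloor\alpha^2K\rfloor$ and $n_0=\lfloor\epsilon n_1\rfloor$.

**Step 1: a good event.** We claim that there are absolute constants $c_1,C_1$, independent of $\epsilon$, such that for large $K$ the following hold with probability at least $1/2$, simultaneously for all $n\in[n_0,K]$ and $i\le m$:

- **(a)** $|D_i-\alpha(n+\epsilon T_i)|\le\epsilon^2\alpha n$, $\ D_b\ge(1-\epsilon^2)m\alpha n$, $\ D_o\ge1$, and the remainder in (18) has absolute value at most $\epsilon^2\sigma/\sqrt{\alpha K}$.
- **(b)** $|X(n)|\le\epsilon^2m\sqrt{\alpha n}$ and $|Y(n)|\le\epsilon^2mn\sqrt{\alpha n}$.
- **(c)** $c_1m\sqrt{\alpha n}\le\sum_i|S_i(n)|\le C_1m\sqrt{\alpha n}$.

The process $D_i-\alpha(n+\epsilon T_i)$ is a martingale with bounded increments. The states $\mathsf b$ and $\mathsf o$ are visited at step $h$ with probabilities $m\alpha$ and at least $1/60$. By Proposition A.2 and Lemma C.1, (a) holds with probability tending to one.

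For (b) and (c), cover $[n_0,K]$ by at most $C\log(1/(\epsilon\lambda_0))$ blocks $[k/2,k]$ with $k=2^{-j}K$. Fix one block.

Up to time $k$, both $X$ and $Y/k$ have increments bounded by $(\beta q)^{-1/2}$ and total conditional variance at most $2m\alpha k$. Apply Proposition A.2 with $y=\epsilon^2m\sqrt{\alpha k}/4$. It shows that (b) fails on the block with probability at most $4e^{-\epsilon^4m/64}+o(1)$.

For (c), generate in advance an independent sequence of successors for the plays of each feature $e_b+e_i$ at step $h$. Then $S_i(n)=W_i(D_i(n))$, where $W_1,\dots,W_m$ are independent random walks with centered steps of variance one. Under (a), $D_i(n)\in[\alpha k/4,2\alpha k]$ throughout the block.

Consider the minimum and maximum of $|W_i|/\sqrt{\alpha k}$ over this range. By Donsker's theorem, these pairs converge jointly in law to independent copies $(\underline B_i,\overline B_i)$ of the minimum and maximum of $|B_t|$ over $t\in[1/4,2]$, where $B$ is standard Brownian motion. We have $\mathbb P(\underline B_i\ge1)>0$ and $\mathbb Ee^{\overline B_i}<\infty$. Chernoff's bound therefore gives absolute constants such that
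$$\mathbb P\Big(\sum_i\underline B_i\le c_1m\ \text{ or }\ \sum_i\overline B_i\ge C_1m/2\Big)\le2e^{-cm}.$$
This event is closed, so (c) fails on the block with probability at most $2e^{-cm}+o(1)$.

The total failure probability is at most $C\log(1/(\epsilon\lambda_0))e^{-c\epsilon^4m}+o(1)$. Once $\epsilon$ is fixed, the hypothesis $d\ge C\log\log(1/\lambda_0)$ makes this less than $1/2$ for large $K$.

Steps 2–4 are deterministic on this event. In them, $\mathcal O(\cdot)$ hides only absolute constants that do not depend on $\epsilon$.

**Step 2: the normal equations.** Put $y=D_u\langle e_o+u,\xi\rangle$. The equations defining $\xi$ reduce to
$$D_o\xi_o=-y,\qquad D_i(\xi_b+\xi_i)=S_i-y/\sqrt m,\qquad D_b\xi_b=\sqrt m\,y.$$
Define
$$F=\frac1m\sum_i\frac{S_i}{D_i},\qquad\Psi_i=\frac1{D_i}+\frac m{D_b},\qquad\Psi=\frac1m\sum_i\Psi_i,\qquad\tilde D=\frac{D_u}{1+D_u/D_o}\le D_u.$$
The first equation gives $y=\tilde D\langle u,\xi\rangle$. The other two give $\xi_i=S_i/D_i-y\Psi_i/\sqrt m$. Solving,
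$$\langle u,\xi\rangle=\frac{\sqrt m\,F}{1+\tilde D\Psi},\qquad\xi_i=\frac{S_i}{D_i}-F\,\frac{\tilde D\Psi_i}{1+\tilde D\Psi}.\tag{19}$$
By (a), $\Psi_i\le2\Psi$ and $\Psi\le3/(\alpha n)$. In particular, $|\xi_i-S_i/D_i|\le2|F|$, however often $u$ has been played.

**Step 3: the bias is negative.** Let $\Lambda(n)=\sum_iS_i(n)T_i(n)$. By (a), $\alpha n/D_i=1-\epsilon T_i/n+\mathcal O(\epsilon^2)$. Together with (b) and (c), this gives
$$\sqrt{\alpha n}\,F(n)=-\epsilon\,\frac{\Lambda(n)}{mn\sqrt{\alpha n}}+\mathcal O(\epsilon^2).\tag{20}$$
By (c), $|\Lambda(n)|\le C_1mn\sqrt{\alpha n}$, so $F=\mathcal O(\epsilon/\sqrt{\alpha n})$. Equations (18) and (19) then yield
$$\hat\omega_i/\sigma=S_i/D_i+\mathcal O(\epsilon/\sqrt{\alpha n}).$$
The greedy choice at $\mathsf g_i$ follows the sign of $\hat\omega_i$. Hence $I_i=\mathbb I\{S_i>0\}$ unless $|S_i|=\mathcal O(\epsilon\sqrt{\alpha n})$. For small $\epsilon$ and all $n\in[n_0,K]$, it follows that
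$$\sum_iS_i(n)I_i(n)\ge\frac12\Big(\sum_i|S_i(n)|+X(n)\Big)-\mathcal O(\epsilon m\sqrt{\alpha n})\ge\frac{c_1}4m\sqrt{\alpha n}.\tag{21}$$

Summation by parts gives
$$\Lambda(n)=\Lambda(n_0)+Y(n)-Y(n_0)+\sum_{t=n_0}^{n-1}\sum_iS_i(t)I_i(t).$$
Let $n\in[n_1,K]$, so that $n_0\le\epsilon n$. The first three terms are $\mathcal O(\epsilon mn\sqrt{\alpha n})$. By (21), every inner sum is positive, and those with $t\ge n/2$ contribute at least $(c_1/20)mn\sqrt{\alpha n}$ in total. Substituting in (20), for small $\epsilon$ we obtain
$$F(n)\le-\frac{c_2\epsilon}{\sqrt{\alpha n}}\qquad\text{for all }n\in[n_1,K],\quad\text{where }c_2=c_1/40.\tag{22}$$

**Step 4: the optimal action is abandoned.** Suppose that $n\in[n_1,K)$ and $D_u(n)\le n_1$. This is true for $n=n_1$. We have $n_1/\sqrt{\alpha n}\le\sqrt{n_1/\alpha}\le\sqrt{\alpha K}$. By (19) and (22),
$$\langle u,\xi\rangle\le-\frac{c_2\epsilon\sqrt m}{\sqrt{\alpha n}+3n_1/\sqrt{\alpha n}}\le-\frac{c_2\epsilon}4\sqrt{\frac m{\alpha K}}.$$
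By (18) and (a), for small $\epsilon$,
$$\langle u,\hat\omega(n)\rangle\le\sigma\sqrt{\frac m{\alpha K}}\Big(2\epsilon^2-\frac{c_2\epsilon}4\Big)<0.$$
So $\pi_{n+1}$ rejects $u$ at step $h$, and $D_u(n+1)=D_u(n)$. By induction, every policy after episode $n_1\le K/2$ rejects $u$ at step $h$.

This happens with probability at least $1/2$ for each $h\le H/2$. The state $\mathsf x$ has probability at least $1/60$ at each step. By (2) and (17),
$$\mathbb ER(K)\ge\Big\lfloor\frac H2\Big\rfloor\cdot\frac12\cdot\frac K2\cdot\frac{\sqrt m\,\theta}{60}\ge c\,\Gamma(d)\sqrt K.\qquad∎$$

### C.3 Proof of Theorem 3.6

Take
$$m=(d-3)\wedge\lfloor\log_2A\rfloor,\qquad\mathcal U=\{0,m^{-1/2}\}^m,\qquad\epsilon=0,\qquad\theta=-\frac{H\sqrt q}{8\sqrt{p_0K}}.$$
Then $m\ge(d\wedge\log A)/4$. Say that coordinate $i$ is *on* at step $h$ if the policy chooses $u_i>0$ at $\mathsf x$. Each coordinate that is on adds $|\theta|/\sqrt m$ to the gap. A greedy policy turns $i$ on whenever $\hat\omega_i>0$.

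The last two complete epochs have lengths $n$ and $2n$, with $n\ge K/8$. Fix $h\le H/2$ and $i\le m$. Condition on the policy of the first of these epochs, and suppose that it has $i$ off at step $h$. There are finitely many policies, so the limits below are uniform in this conditioning.

The only feature played at step $h$ with a nonzero $i$-th coordinate is $e_b+e_i$. Thus $G^\psi e_i=D_i(e_b+e_i)$, and
$$\xi_i=S_i/D_i+\xi',$$
where $\xi'$ is a linear combination of the $S_j$ with $j\ne i$. Its coefficients depend only on the features played at step $h$. Given those features, the $S_j$ are independent and symmetric.

Since $D_i/(\alpha n)\to1$ in probability, the central limit theorem gives
$$\mathbb P\big(\xi_i\ge2/\sqrt{\alpha n}\big)\ge\tfrac12\,\mathbb P\big(\mathcal N(0,1)\ge2\big)-o(1)\ge0.011-o(1).$$
We have $|\theta|\le\sigma/\sqrt{\alpha n}$. By Lemma C.1, coordinate $i$ is therefore on in the next epoch with probability at least $1/100$, for large $K$.

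So each pair $(h,i)$ is on throughout at least one of the two epochs with probability at least $1/100$. By (2) and (17),
$$\mathbb ER(K)\ge\Big\lfloor\frac H2\Big\rfloor m\cdot\frac1{100}\cdot\frac K8\cdot\frac{|\theta|}{60\sqrt m}\ge c\,\Gamma(d\wedge\log A)\sqrt K.\qquad∎$$

## D Other Proofs

**Proof of Theorem 3.7.** Let $m=d-2$, use the basis $e_o,e_*,e_1,\dots,e_m$, and take the action set $\{\pm1\}^m$. Keep $\beta$, $v_h$, the scaling $\phi=\psi/\sqrt2$, the states $\oplus,\ominus,\bot$ and the form of $\mu$ from Appendix C.1. The reward is $\langle\psi,e_*\rangle$.

The distribution $\nu$ now gives mass $1/2$ to $\mathsf x$ and mass $1/(4m)$ to each of $2m$ states $\mathsf f_{i,\pm}$. Live states have features $\psi=e_o+z$. At $\mathsf x$, $z=a/\sqrt m$. At $\mathsf f_{i,\pm}$, $z=\pm e_i$ for all actions.

Let $\tau=\frac14\sqrt{Hm/K}$ and $\theta_h\in\{\pm\tau\}^m$. Since $K\ge Hd^2$, we have $|\langle\theta_h,z\rangle|\le1/2$. From a live state at step $h$, the next state is drawn from $\nu$ with probability $\beta^2$. It is $\oplus$ or $\ominus$ with probabilities $\frac\beta{2H}(1\pm\langle\theta_h,z\rangle)$, and $\bot$ otherwise.

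The backup of $w$ is linear, with coordinates
$$\omega_o'=\beta^2\,\mathbb E_\nu V_w,\qquad\omega_i'=\beta\theta_{h,i}\omega_*/H,\qquad\omega_*'=1+\beta\omega_*.$$
For $w\in\mathcal W$ it is bounded by $1+\beta H=H$. At every step, the state is live with probability at least $1/15$. The states $\mathsf f_{i,\pm}$, $\oplus$ and $\ominus$ then give (3) with constant $1/(60m)$. So the MDP is admissible.

At $\mathsf x$ and a step $h\le H/2$, each coordinate with $a_i\ne\operatorname{sign}\theta_{h,i}$ adds
$$\frac{2\beta v_{h+1}\tau}{H\sqrt m}\ge\frac\tau{6\sqrt m}$$
to the gap.

Flipping the sign of $\theta_{h,i}$ changes only the transitions at step $h$. The Kullback–Leibler divergence of one such transition is at most its $\chi^2$ divergence, which is at most $8\tau^2z_i^2/H$. Under every policy, $\mathbb Ez_i^2\le1/m$. By the chain rule, the two laws of the whole interaction have divergence at most $8K\tau^2/(Hm)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

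Now draw all signs uniformly at random. For each $(k,h,i)$, the policy $\pi_k$ has the wrong $i$-th sign at state $\mathsf x$ and step $h$ with probability at least $1/4$. By (2), the average expected regret is at least
$$K\Big\lfloor\frac H2\Big\rfloor m\cdot\frac14\cdot\frac1{30}\cdot\frac\tau{6\sqrt m}\ge c\,dH^{3/2}\sqrt K.$$
Some choice of signs attains this average. ∎

**Proof of Corollary 3.3.** If $\mathcal E_n<\Delta/2$, then $E_1=\mathcal E_n$, and Lemma 4.1 shows that every greedy action is optimal. The loss in episode $n+1$ is therefore at most $2\mathcal E_n\mathbb I\{\mathcal E_n\ge\Delta/2\}$. Its expectation is at most $16\chi(\|\mathcal E_n\|_{L^4})$, where $\chi(y)=y\wedge(y^4/\Delta^3)$.

The function $\chi$ is increasing and satisfies $\chi(2y)\le16\chi(y)$. Writing $\Gamma=\Gamma(dL)$, inequality (6) with $p=4$ gives
$$\mathbb ER(K)\le2H+C\sum_{n\ge1}\chi(\Gamma/\sqrt n)+C\sum_{n\ge1}\chi(M\ell_n/n).$$
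The first sum is at most $\int_0^\infty\chi(\Gamma/\sqrt t)\,dt=3\Gamma^2/\Delta$.

Split the second sum at $n_*=\lceil M/\Delta\rceil$. The terms with $n\le n_*$ contribute at most $M\ell_{n_*}^2$. The others contribute at most
$$\frac{M^4}{\Delta^3}\sum_{n>n_*}\frac{\ell_n^4}{n^4}\le\frac{CM^4\ell_{n_*}^4}{\Delta^3n_*^3}\le CM\ell_{n_*}^4.\qquad∎$$
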